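# When Is Nonparametric Regression to the Mean Safe?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurements that carry an additive error can be sharpened by moving them toward regions where the data are dense. We ask whether this can be done safely when the error distribution is unknown, so that the mean squared prediction error falls for every population. The errors $\delta$ are independent of the true values and have mean zero, known covariance $\sigma^2I$ and a finite third moment. We study a rule that averages the score of a kernel-smoothed density over the same symmetric kernel. This rule is safe for all such errors, at all bandwidths above some fixed multiple of $E|\delta|^3/\sigma^2$, if and only if the Fourier transform of the kernel has compact support. For a class of these kernels, at such bandwidths and all sufficiently large sample sizes, a modified sample version improves on the raw data at every configuration of true values. With suitable bandwidths it also attains the Bayes risk up to $o(\sigma^4)$ for small errors with four moments, provided the population has finite variance and Fisher information.

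## Introduction

The classical correction for regression to the mean, which goes back to Galton (1), shrinks observations linearly toward the population mean. For normal errors and a general population, the best correction is proportional to the score of the observed density (2,3). Müller, Abramson and Azari (4) showed that this formula remains approximately valid for errors of unknown distribution, if the errors are small and the population is smooth. They implemented it with local sample means, in the spirit of data sharpening (5).

Their analysis does not say whether the sharpened values are closer to the truth than the original measurements when the error size is fixed or the population is rough. The linear correction offers that guarantee, because it depends only on second moments, but it ignores the shape of the population. We ask whether a local, nonlinear correction can offer it too.

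For normal errors, empirical Bayes methods approach the Bayes risk (6–8), and Zhang (6) used a band-limited kernel for this purpose. Other known error distributions lead to Fourier analogs of the score formula (9,10). When the error distribution is unknown, guarantees are available for small errors and smooth populations (4,11), for approximately normal errors (12), and for replicated measurements (13). Estimators of James–Stein type (14) improve on the raw data under various non-normal errors (15,16), but they do not adapt to the shape of the population.

We show that the answer depends on the kernel. A twice-smoothed score gives a safe rule for all errors with a sufficiently small third moment, measured relative to variance and bandwidth, exactly when the kernel is band-limited. No condition on the population is needed. In contrast, the local mean of (4) increases the risk for some smooth population at every bandwidth, even with normal errors. Under a further condition on the kernel, we construct a predictor that dominates the raw data for all large sample sizes and is second-order efficient for small errors. We know of no earlier predictor shown to have both properties when the error distribution is unknown.

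## The Prediction Problem

We work under the following assumption.

(A1) The observations are $Y_i=X_i+\delta_i\in\mathbb R^p$. The errors $\delta_i$ are i.i.d. and independent of the $X_i$, with $E\delta=0$, $\mathrm{cov}(\delta)=\sigma^2I_p$ for a known $\sigma>0$, and $E|\delta|^3<\infty$.

Neither $X$ nor $\delta$ needs a density, and $X$ needs no moments. A known nonsingular error covariance $V$ reduces to this case if loss is measured in the metric $V^{-1}$.

The risk of a predictor $Y+\sigma^2g(Y)$ is

$$E|Y+\sigma^2g(Y)-X|^2=p\sigma^2+2\sigma^2E\{\delta\cdot g(Y)\}+\sigma^4E|g(Y)|^2. \tag{1}$$

Write $\mathcal I(v)=\int|\nabla v|^2/v=4\int|\nabla\sqrt v|^2$ for Fisher information. With normal errors the best choice is $g=\nabla f_Y/f_Y$, and it gains $\sigma^4\mathcal I(f_Y)$ over the raw observation. The best linear predictor gains $\sigma^4\,\mathrm{tr}\{\mathrm{cov}(Y)^{-1}\}$ whatever the errors are.

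A kernel $K$ is a symmetric probability density on $\mathbb R^p$. We write $\widehat K$ for its Fourier transform and put $K_\gamma=\gamma^{-p}K(\cdot/\gamma)$. The local mean displacement is

$$m(y)=\frac{E\{(Y-y)K_\gamma(Y-y)\}}{EK_\gamma(Y-y)}. \tag{2}$$

For $K$ uniform on $[-1,1]^p$, the map $y\mapsto y+3\sigma^2\gamma^{-2}m(y)$ is the population version of the predictor in (4).

From now on we take

$$g(y)=\int K_\gamma(x-y)\frac{\nabla f_\gamma(x)}{f_\gamma(x)}\,dx,\qquad f_\gamma(x)=EK_\gamma(x-Y). \tag{3}$$

For a normal kernel, $\nabla f_\gamma/f_\gamma=m/\gamma^2$. Thus $g$ can be read as an average of local displacements over the windows that cover $y$. The same double smoothing appears in particle methods for diffusion and kinetic equations (17,18).

One expects a gain of at least about $\sigma^4\mathcal I(f_\gamma)$, but this quantity can be arbitrarily small. The effect of non-normality on Eq. 1 must therefore be bounded by a fraction of $\mathcal I(f_\gamma)$ itself. An absolute bound on a Taylor remainder cannot settle the question.

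## Safe Kernels

The size of the errors relative to the bandwidth is measured by

$$\eta=\frac{E|\delta|^3}{\sigma^2\gamma}.$$

A kernel is band-limited if $\widehat K$ has compact support. After rescaling, this is the following assumption.

(A2) $\widehat K$ vanishes outside $[-1,1]^p$.

**Theorem 3.1** There are constants $C,\eta_0>0$, depending only on $p$, with the following property. Under (A1), (A2) and $\eta\le\eta_0$, for every distribution of $X$,

$$E|g(Y)|^2\le\mathcal I(f_\gamma)<\infty,\qquad \big|E\{\delta\cdot g(Y)\}+\sigma^2\mathcal I(f_\gamma)\big|\le C\eta\,\sigma^2\mathcal I(f_\gamma). \tag{4}$$

Consequently,

$$E|Y+\sigma^2g(Y)-X|^2\le p\sigma^2-(1-2C\eta)\sigma^4\mathcal I(f_\gamma)<p\sigma^2. \tag{5}$$

The bandwidth can be chosen from $\sigma^2$ and an upper bound for $E|\delta|^3$ alone. By Eq. 4, the improvement persists if the multiplier $\sigma^2$ of $g$ is replaced by any positive number below $2(1-C\eta)\sigma^2$.

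For the converse, note from Eq. 1 that if $E\{\delta\cdot g(Y)\}>0$, then every positive multiple of $g$ increases the risk. In that case we call $g$ *harmful*, and likewise for $m$. For $\beta>\sigma$, let $P_\beta$ be the error distribution with independent coordinates that equal $\pm\beta$ with probability $\sigma^2/(2\beta^2)$ each and are zero otherwise. It satisfies (A1), with $E|\delta|^3/\sigma^2\le p^{3/2}\beta$.

**Theorem 3.2** Let $\sigma,\gamma>0$. In each of the following cases there is a smooth positive density $f_X$, with all moments finite, for which the stated displacement is harmful.

(a) The displacement is $g$ and $K$ is not band-limited. Given $\alpha>0$, the errors have a suitably chosen density that satisfies (A1) and whose ratio to the $N(0,\sigma^2I_p)$ density lies in $[1-\alpha,1+\alpha]$. The same holds for $m$ if $K$ also has a finite first moment.

(b) The displacement is $m$, $K$ is uniform on $[-1,1]^p$, and the errors are normal.

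(c) The displacement is $g$, $K$ is any kernel, the errors have distribution $P_\beta$, and $\gamma\le c_K\beta$. Here $c_K>0$ depends only on $K$.

Theorem 3.1 and part (a) give the characterization: *there is an $\eta_0>0$ such that Eq. 3 lowers the risk for all populations and all errors with $\eta\le\eta_0$ if and only if $K$ is band-limited.* Part (c) shows that the required bandwidth has the right order.

Some loss of resolution is unavoidable for safe predictors of any form.

**Proposition 3.3** Let $Y=N+U_1+\dots+U_k$, with independent terms $N\sim N(0,\sigma^2I_p)$ and $U_j\sim P_\beta$. Any function of $Y$ that has risk at most $p\sigma^2$ when $\delta=U_1$ has risk at least $p\sigma^2(1-4k^{-1/2})$ when $\delta=N$. In the latter case the Bayes risk is at most $12p\sigma^2\exp\{-\beta^2/(16\sigma^2)\}$.

## Sharpening a Sample

Replacing $f_\gamma$ by the kernel density estimate $\hat f=n^{-1}\sum_jK_\gamma(\cdot-Y_j)$ gives

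$$G_i=\int K_\gamma(x-Y_i)\frac{\nabla\hat f(x)}{\hat f(x)}\,dx,\qquad \hat X_i=Y_i+\sigma^2G_i. \tag{6}$$

We add one condition on the kernel.

(A3) $K>0$ and $|\nabla K|+\|\nabla^2K\|\le LK$ for a constant $L$.

An explicit kernel satisfying (A2) and (A3) is

$$K(z)=\prod_{j=1}^p\frac{2(z_j-\sin z_j)}{\pi z_j^3},\qquad \widehat K(\xi)=\prod_{j=1}^p(1-|\xi_j|)_+^2.$$

Each factor of $K$ is comparable to $(1+z_j^2)^{-1}$, and its first two derivatives are $O(|z_j|^{-3})$ at infinity.

In this section the constants $C,\eta_0,n_0$ depend only on $p$ and $L$. Write $R_n(\hat X)=n^{-1}\sum_iE|\hat X_i-X_i|^2$. Let $M$ be the number of cells occupied by the observations in a fixed cubic grid of side $\gamma$.

**Theorem 4.1** Under (A1)–(A3) and $\eta\le\eta_0$, for all $n$ and all fixed $X_1,\dots,X_n$,

$$R_n(\hat X)\le p\sigma^2-(1-C\eta)\sigma^4E\mathcal I(\hat f)+C\sigma^4\frac{EM}{n\gamma^2}. \tag{7}$$

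For i.i.d. $X_i$ and fixed $\gamma$, convexity gives $E\mathcal I(\hat f)\ge\mathcal I(f_\gamma)$. Also $EM/n\le\sum_{\text{cells}}\min\{P(Y\in\text{cell}),1/n\}\to0$. Hence $\hat X$ eventually improves on the raw data for every population.

The sample size this requires depends on the population. To remove that dependence, we switch off the local correction when the sample is too dispersed and mix in a small James–Stein term. Put

$$S^2=1+\frac{1}{n\gamma^2}\sum_i|Y_i-\bar Y|^2,\qquad T=n^{1/(2p+3)},$$

$$a=\min\{1,(2-S/T)_+\},\qquad \lambda=1/\log n,$$

and define

$$\check X_i=Y_i+\sigma^2\Big\{(1-\lambda)aG_i-\lambda p\,\frac{Y_i-\bar Y}{\gamma^2S^2}\Big\}. \tag{8}$$

**Theorem 4.2** Under (A1)–(A3), $\eta\le\eta_0$ and $n\ge n_0$, for all fixed $X_1,\dots,X_n$,

$$R_n(\check X)\le p\sigma^2-\sigma^4E\Big\{(1-\lambda)(1-C\eta)\,a\,\mathcal I(\hat f)+\frac{\lambda}{4\gamma^2S^2}\Big\}<p\sigma^2. \tag{9}$$

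This protection does not reduce the leading gain for small errors.

**Theorem 4.3** Assume (A1)–(A3). Let the $X_i$ be i.i.d. with a fixed density $f_X$ that has finite variance and $\mathcal I(f_X)<\infty$. Let $\delta=\sigma\varepsilon$, where $\varepsilon$ has a fixed distribution with $E|\varepsilon|^4<\infty$. If $\gamma\to0$, $\sigma/\gamma\to0$ and $n\gamma^{2p+3}\to\infty$, then both $R_n(\check X)$ and the Bayes risk $E|X-E(X\mid Y)|^2$ equal

$$p\sigma^2-\sigma^4\mathcal I(f_X)+o(\sigma^4). \tag{10}$$

If $X$ is bounded, the same holds for $R_n(\hat X)$, and the last condition can then be weakened to $n\gamma^{p+2}\to\infty$.

The form of the Bayes risk in Eq. 10 is familiar from small-noise expansions under regularity conditions; see (19). We include a proof under the present assumptions.

## Concluding Remarks

Shrinkage toward dense regions can be guaranteed to help without assuming a smooth population or vanishing errors. It suffices to know the error covariance and a third moment bound, and to use a band-limited kernel at a suitable bandwidth. The guarantee concerns average squared error, and does not imply that $E(X\mid Y)$ is recovered for fixed $\sigma$.

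We have not evaluated the constants, and the value of $n_0$ given by the proof is very large. The harm in Theorem 3.2(a) can be slight when $\widehat K$ decays rapidly. For the once-smoothed local mean of Eq. 2 we have shown only that band-limitation is necessary. Whether any kernel makes that rule safe remains open.

## Appendix: Proofs

Except in the proof of Theorem 4.3, we rescale so that $\gamma=1$. Then $p^{3/2}\sigma\le\eta$, and we take $\eta_0\le1$. Write $v_b=v(\cdot-b)$.

Let $\mathcal B$ be the class of continuous, nonnegative, integrable functions $v\not\equiv0$ whose Fourier transforms vanish outside $[-1,1]^p$. Fix a real function $\rho$ whose Fourier transform is smooth, compactly supported and equal to 1 on that cube. Every $v\in\mathcal B$ satisfies $v=\rho*v$, extends to an entire function, and is positive almost everywhere. The norm

$$\|k\|_*=\int(1+|x|)^2|k(x)|\,dx$$

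is submultiplicative under convolution.

The first lemma is a perturbative form of the Fourier representation in (9).

**Lemma A.1** If $\eta\le\eta_0$, there is a vector function $k$ with $\|k\|_*\le C\eta$ such that, for every $w\in\mathcal B$ and $f=Ew_\delta$,

$$E(\delta w_\delta)=-\sigma^2\nabla f+\sigma^2k*f. \tag{A.1}$$

*Proof.* For every $b$,

$$\|\rho_b-\rho+b\cdot\nabla\rho\|_*\le C|b|^2.$$

This follows from Taylor's formula if $|b|\le1$, and from the triangle inequality otherwise. The same bound holds for each component of $\nabla\rho$. Hence the functions

$$d=\rho-E\rho_\delta,\qquad e=E(\delta\rho_\delta)+\sigma^2E\nabla\rho_\delta$$

satisfy $\|d\|_*\le C\sigma^2\le1/2$ and $\|e\|_*\le C(E|\delta|^3+\sigma^4)\le C\sigma^2\eta$.

Now $e*w=E(\delta w_\delta)+\sigma^2\nabla f$ and $w=f+d*w$. The second identity gives $w=\sum_{j\ge0}d^{*j}*f$. Take $k=\sigma^{-2}\sum_{j\ge0}e*d^{*j}$. ∎

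The next inequality supplies the relative error bound.

**Lemma A.2** For $v\in\mathcal B$ we have $\mathcal I(v)<\infty$ and, for all $b$,

$$\int v_b\log^2(v_b/v)\le C(1+|b|)^4\,\mathcal I(v). \tag{A.2}$$

*Proof.* The function $B(x)=\sup_{|y-x|\le1}\{v(y)+\|\nabla^2v(y)\|\}$ is integrable, because $v=\rho*v$. Since $v\ge0$, Taylor's formula at distance $(v/B)^{1/2}$ gives $|\nabla v|^2\le9vB/4$. Thus $\mathcal I(v)<\infty$.

We use the following standard fact. If $F$ is holomorphic in the unit disc, $F(0)=1$ and $|F|\le e^\Lambda$, then

$$\int_{-1/4}^{1/4}\log^2|F(x)|\,dx\le C\Lambda^2. \tag{A.3}$$

Indeed, by Jensen's formula $F$ has at most $\Lambda/\log2$ zeros in $|z|\le1/2$. Dividing by their Blaschke factors leaves a function $F_1$ that has no zeros there and satisfies $|F_1|\le e^\Lambda$ and $|F_1(0)|\ge1$. Harnack's inequality for $\Lambda-\log|F_1|$ gives $|\log|F_1||\le3\Lambda$ on $|z|\le1/4$. The log modulus of each Blaschke factor has bounded norm in $L^2[-1/4,1/4]$, and (A.3) follows.

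By integrating along lines parallel to $b$, it suffices to prove (A.2) for a bounded univariate $v\ge0$, $v\not\equiv0$, with spectrum in $[-\sqrt p,\sqrt p]$. For a univariate analog $\rho_1$ of $\rho$ and complex $z$,

$$v(z)=\int v(x)\rho_1(z-x)\,dx,\qquad |\rho_1(z)|\le Ce^{C|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-8}. \tag{A.4}$$

Put $h=\sqrt v$. Where $v_b\le16v$, the integrand in (A.2) is at most $C(h_b-h)^2$. This region therefore contributes at most $Cb^2\int h'^2$.

For the remaining region, partition the line into intervals of length $\ell=1+|b|$. Let $J$ be one of them, with center $c$, containing a point $x_2$ at which $v_b>16v$. Define

$$\omega_J(x)=\max\{1,|x-c|/(2\ell)\}.$$

Let $x_1$ maximize $v/\omega_J^6$, and put $A=v(x_1)$, $R=\omega_J(x_1)$ and $D=2R\ell$. Then

$$v_b\le AR^{-6}\ \text{ on }J,\qquad v(x)\le A\max\{1,|x-c|/D\}^6\ \text{ for all }x. \tag{A.5}$$

In particular, $v(x_2)\le A/16$. Both $x_1$ and $x_2$ lie within $D$ of $c$, so the Cauchy–Schwarz inequality gives

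$$A\le CD\int_{c-D}^{c+D}h'^2. \tag{A.6}$$

By (A.4) and (A.5), $F(z)=v(x_1+8Dz)/A$ satisfies $|F|\le e^{CD}$ in the unit disc. Since $J$ lies within $2D$ of $x_1$, (A.3) gives $\int_J\log^2(A/v)\le CD^3$. On $J\cap\{v_b>16v\}$ we have $0<\log(v_b/v)\le\log(A/v)$. By (A.5) and (A.6), this set contributes at most

$$CAR^{-6}D^3\le C\ell^4R^{-2}\int_{c-D}^{c+D}h'^2\le C\ell^4\int\omega_J^{-2}h'^2.$$

Since $\sum_J\omega_J^{-2}\le C$, summing over $J$ proves (A.2). ∎

**Lemma A.3** Let $v\in\mathcal B$ and $s=\nabla v/v$. If $\|k\|_*<\infty$ and $s\cdot(k*v)$ is integrable, then

$$\Big|\int s\cdot(k*v)\Big|\le C\|k\|_*\,\mathcal I(v).$$

*Proof.* For $\tau>0$, the function $s_\tau=\nabla\log(1+v/\tau)$ is bounded. Integration by parts and the identity $\int\nabla v_b\log(1+v_b/\tau)=0$ give

$$\int v_bs_\tau=\int\nabla v_b\,\log\frac{v_b+\tau}{v+\tau}.$$

The logarithm is at most $|\log(v_b/v)|$ in absolute value. By the Cauchy–Schwarz inequality and (A.2), $|\int v_bs_\tau|\le C(1+|b|)^2\mathcal I(v)$. Integrate against $k(b)\,db$, and let $\tau\downarrow0$ by dominated convergence. ∎

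**Proof of Theorem 3.1.** Let $w=EK(\cdot-X)$, $f=f_\gamma=Ew_\delta$ and $s=\nabla f/f$. Both $w$ and $f$ belong to $\mathcal B$. Jensen's inequality gives $E|g(Y)|^2\le\int f|s|^2=\mathcal I(f)$. By Lemma A.1,

$$E\{\delta\cdot g(Y)\}=\int s\cdot E(\delta w_\delta)=-\sigma^2\mathcal I(f)+\sigma^2\int s\cdot(k*f).$$

These integrals converge absolutely, since $\int|E(\delta w_\delta)|^2/f\le p\sigma^2$. Lemma A.3 now gives Eq. 4. A density cannot be constant, so $\mathcal I(f)>0$, and Eq. 5 follows from Eq. 1 once $2C\eta_0<1$. ∎

**Proof of Theorem 3.2.** Let $\delta$ be symmetric, with all exponential moments finite and characteristic function $\varphi$. Put $v(\xi)=\widehat K(\xi)^2\xi$ when considering $g$, and $v(\xi)=-\nabla\widehat K(\xi)$ when considering $m$. We first show that the displacement is harmful for some population whenever

$$\varphi(\xi)\,v(\xi)\cdot\nabla\varphi(\xi)>0\quad\text{for some }\xi. \tag{A.7}$$

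For $H\ge1$ and $0<t<1/2$, take

$$f_X(x)\propto\exp\{-(1+|x/H|^2)^{1/2}\}\,(1+t\cos\xi\cdot x).$$

The logarithms of $f_X$, $f_Y$ and $f_\gamma$ are Lipschitz, uniformly in $H$. Hence, with constants independent of $H$,

$$|g|\le C,\qquad E(|\delta|\mid Y)\le C,\qquad |m(y)|f_Y(y)\le C\int|z|K(z)f_Y(y+z)\,dz.$$

The contribution of $\{|Y|>RH\}$ to $E\{\delta\cdot g(Y)\}$, or to $E\{\delta\cdot m(Y)\}$, therefore tends to zero as $R\to\infty$, uniformly in $H$.

Now fix $R$ and let $H\to\infty$. By dominated convergence, uniformly on $|y|\le RH$, the displacement approaches the periodic function obtained by formally setting $f_Y(y)=1+t\varphi(\xi)\cos\xi\cdot y$. In terms of $\theta=\xi\cdot y$, this function is

$$g_\infty(\theta)=-t\varphi(\xi)v(\xi)\sin\theta+O(t^2).$$

The distribution of $\xi\cdot X$ modulo $2\pi$ converges to the one with density $(1+t\cos\theta)/(2\pi)$. Also $E\{\delta\cos(\theta-\xi\cdot\delta)\}=-\nabla\varphi(\xi)\sin\theta$. The expectation in question therefore converges to

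$$-\frac{t}{2\pi}\int_0^{2\pi}\sin\theta\ \nabla\varphi(\xi)\cdot g_\infty(\theta)\,d\theta=\frac{t^2}{2}\varphi(\xi)\,v(\xi)\cdot\nabla\varphi(\xi)+O(t^3).$$

Under (A.7) this is positive for small $t$, and we then take $H$ large. It remains to verify (A.7) in each case.

(a) There are arbitrarily large $\xi$ with $v(\xi)\ne0$. For $m$, this uses $\widehat K(\xi)\to0$ at infinity. Let $e=v(\xi)/|v(\xi)|$, assume $\alpha<1$, and give $\delta/\sigma$ the density

$$(2\pi)^{-p/2}\exp(-|x|^2/2)\Big[1+\frac\alpha2\cos\{(\sigma\xi+e)\cdot x\}-q(x)1_{\{|x|\le1\}}\Big].$$

Here $q$ is the even polynomial of degree at most two that makes the mass 1 and the covariance $I_p$. Its coefficients solve a fixed nonsingular Gram system whose right side tends to zero as $|\xi|\to\infty$. For large $\xi$, the density ratio thus lies in $[1-\alpha,1+\alpha]$. Both $\varphi(\xi)$ and $\sigma^{-1}e\cdot\nabla\varphi(\xi)$ tend to $(\alpha/4)\exp(-1/2)>0$.

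(b) Let $e_1$ be the first coordinate vector. At $\xi=2\pi e_1$ we have $v(\xi)=-e_1/(2\pi)$, and the expression in (A.7) equals $\sigma^2\varphi(\xi)^2$.

(c) At $\xi=3\pi e_1/(2\beta)$ we have $\varphi(\xi)=1-\sigma^2/\beta^2>0$ and $\partial_1\varphi(\xi)=\sigma^2/\beta>0$. By continuity, $\widehat K(\xi)\ne0$ when $1/\beta\le c_K$. ∎

**Proof of Proposition 3.3.** Write the predictor as $Y+d(Y)$. By exchangeability, $E(U_1\mid Y)=E(k^{-1}\sum_jU_j\mid Y)$, which has $L^2$ norm at most $\sigma(p/k)^{1/2}$. The hypothesis says that $2E(U_1\cdot d)+\|d\|_2^2\le0$, so $\|d\|_2\le2\sigma(p/k)^{1/2}$. It follows that $E|N+d|^2\ge p\sigma^2(1-4k^{-1/2})$.

When $\delta=N$, rounding $Y$ to $\beta\mathbb Z^p$ has risk at most

$$4pE\{N_1^21_{\{|N_1|>\beta/2\}}\}\le4p\,e^{-\beta^2/(16\sigma^2)}E\{N_1^2e^{N_1^2/(4\sigma^2)}\}.$$

The last expectation is $2^{3/2}\sigma^2$. ∎

**Proof of Theorem 4.1.** Put $K_i=K(\cdot-Y_i)$, $u=\sum_iK_i=n\hat f$ and $s=\nabla u/u$. Then $|s|\le L$, and Jensen's inequality gives $\sum_i|G_i|^2\le\mathcal I(u)$. Define

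$$r(x,b)=bK(x-b)+\sigma^2\nabla K(x-b)-\sigma^2(k*K)(x-b).$$

Lemma A.1 with $w=K$ says that $Er(x,\delta)=0$. By Lemma A.3,

$$\begin{aligned}\sum_i\delta_i\cdot G_i&=-\sigma^2\mathcal I(u)+\sigma^2\int s\cdot(k*u)+\sum_iW_i\\&\le-(1-C\eta)\sigma^2\mathcal I(u)+\sum_iW_i,\end{aligned} \tag{A.8}$$

where $W_i=\int s(x)\cdot r(x-X_i,\delta_i)\,dx$.

We bound $\sum_iE(aW_i)$ for an arbitrary function $a$ of the sample with values in $[0,1]$. Let $b$ be an independent copy of $\delta$, and put $t=|b|+\sigma$. A superscript $i$ indicates that $Y_i$ has been replaced by $X_i+b$. The event $A_i=\{|\delta_i|\le2\sqrt p\,\sigma\}$ has probability at least $3/4$ and is independent of $(a^i,s^i,b)$. Since $Er(x,b)=0$,

$$P(A_i)E(aW_i)=E\Big[1_{A_i}\int\{a(s^i-s)+(a^i-a)s^i\}(x)\cdot r(x-X_i,b)\,dx\Big]. \tag{A.9}$$

Because $\log K$ is Lipschitz, on $A_i$ we have

$$|r(x-X_i,b)|\le C\{tK_i(x-b)+\sigma^2(|k|*K_i)(x-b)\}, \tag{A.10}$$

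and the right side has integral at most $Ct$. For the same reason, $K_i\le Cu/n_i$ everywhere, where $n_i$ counts the observations in the cell of $Y_i$. Note that $\sum_i1/n_i=M$.

Put $\Delta=u^i-u$. On $A_i$,

$$s^i-s=\frac{\nabla\Delta-s^i\Delta}{u},\qquad |\Delta(x)|+|\nabla\Delta(x)|\le Ct\{K_i(x)+K_i(x-b)\}.$$

The inequality follows from (A3), using the mean value theorem when $t\le1$. Let $\Omega=\{x:u(x-b)>4u(x)\}$. Outside $\Omega$ we obtain $|s^i-s|\le Ct/n_i$, while on $\Omega$ we use $|s^i-s|\le2L$.

With $h=\sqrt u$ we have $\|h_c-h\|_2^2\le|c|^2\mathcal I(u)/4$ for every $c$. Hence

$$\int_\Omega u_b\le4\|h_b-h\|_2^2\le|b|^2\mathcal I(u),\qquad \int_\Omega u_{b+c}\le\big(2|b|^2+|c|^2/2\big)\mathcal I(u).$$

Together with (A.10) and $\|k\|_*\le C\eta$, these bounds give

$$\sum_i1_{A_i}\int|s^i-s|\,|r(x-X_i,b)|\,dx\le Ct^2M+C\{t|b|^2+\sigma^2\eta(1+|b|^2)\}\mathcal I(u).$$

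The variable $b$ is independent of the sample, with $Et^2\le C\sigma^2$ and $Et^3\le C\sigma^2\eta$. Combining the last display with (A.8), (A.9) and $a^2\le a$ yields

$$\begin{aligned}\sum_iE|\delta_i+\sigma^2aG_i|^2-np\sigma^2\le{}&-(1-C\eta)\sigma^4E\{a\mathcal I(u)\}+C\sigma^4E(aM)\\&+C\sigma^2\sum_iE\{1_{A_i}t\,|a^i-a|\}.\end{aligned} \tag{A.11}$$

Take $a\equiv1$ and use $\mathcal I(u)=n\mathcal I(\hat f)$. ∎

**Proof of Theorem 4.2.** We apply (A.11) with the weight $a$ of Eq. 8, and show that its two positive terms are outweighed by the James–Stein gain. Let $\kappa=2/\{(2p+3)(p+2)\}$.

Counting separately the observations within and beyond distance $R\ge1$ of $\bar Y$ gives $M\le CR^p+nS^2/R^2$. Thus $M\le C(nS^2)^{p/(p+2)}$. Since $a>0$ requires $S<2T$,

$$aM\le Cn^{1-\kappa}/S^2.$$

On $A_i$ we have $|S^i-S|\le Ct/\sqrt n$. If $S\le4T$, then

$$|a^i-a|\le\frac{Ct}{T\sqrt n}\le\frac{CtT}{\sqrt n\,S^2}.$$

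If $S>4T$, then $a=0$, and $a^i\ne0$ requires $S/2\le Ct/\sqrt n$. In that case $|a^i-a|\le Ct^2/(nS^2)$. As $T/\sqrt n\le n^{-\kappa}$, the two positive terms in (A.11) sum to at most

$$C\sigma^4n^{1-\kappa}ES^{-2}. \tag{A.12}$$

Next let $y=(Y_i-\bar Y)_{i\le n}$, $Q=n+|y|^2=nS^2$ and $\Phi=y/Q$, all regarded as functions of $Y\in\mathbb R^{np}$. The function $\sqrt Q$ is 1-Lipschitz and at least $\sqrt n$. For $j=0,1,2$, the $j$th derivative of $\Phi$ has norm at most $CQ^{-(j+1)/2}$. Treating the cases $|d|\le\sqrt Q/2$ and $|d|>\sqrt Q/2$ separately gives

$$|\Phi(Y+d)-\Phi(Y)-D\Phi(Y)d|\le\frac{C|d|^2}{\sqrt n\,Q(Y)}.$$

Let $Q_i$ and $y_i^0$ be the values of $Q$ and $y_i$ when $\delta_i$ is set to zero. Expanding in $\delta_i$,

$$E(\delta_i\cdot\Phi_i)=\sigma^2E\Big\{\frac{p(1-1/n)}{Q_i}-\frac{2|y_i^0|^2}{Q_i^2}\Big\}+O\big(\sigma^2n^{-1/2}EQ_i^{-1}\big).$$

Both $Q/Q_i$ and $Q_i/Q$ are at most $(1+|\delta_i|/\sqrt n)^2$, and $Q_i$ is independent of $\delta_i$. Hence $EQ_i^{-1}=\{1+O(n^{-1/2})\}EQ^{-1}$. Conditioning on $A_i$, which is independent of $(y_i^0,Q_i)$, also gives

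$$\sum_iE\frac{|y_i^0|^2}{Q_i^2}\le C\sum_iE\frac{1+|y_i|^2}{Q^2}=CEQ^{-1}.$$

It follows that $\sum_iE(\delta_i\cdot\Phi_i)=\{1+O(n^{-1/2})\}np\sigma^2EQ^{-1}$, uniformly in the $X_i$ and in the error distribution. Since $|\Phi|^2\le1/Q$, for $n\ge n_0$,

$$\sum_iE|\delta_i-\sigma^2np\,\Phi_i|^2-np\sigma^2\le-\tfrac12\sigma^4nES^{-2}. \tag{A.13}$$

The predictor $\check X$ is the convex combination, with weights $1-\lambda$ and $\lambda$, of the predictors in (A.11) and (A.13). Choose $n_0$ so that $Cn^{-\kappa}\le\lambda/4$ for $n\ge n_0$. Convexity of the loss and (A.11)–(A.13) give Eq. 9. ∎

**Proof of Theorem 4.3.** Here $\eta\to0$ and $S/T=O_p\{(\gamma T)^{-1}\}$, so $P(a=1)\to1$. For a smooth, compactly supported vector field $v$, put $\chi=-2\,\mathrm{div}\,v-|v|^2$. Then $\mathcal I(\hat f)\ge\int\chi\hat f$. The right side is bounded and converges in probability to $\int\chi f_X$. The supremum of this limit over $v$ is $\mathcal I(f_X)$, so

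$$\liminf E\{a\,\mathcal I(\hat f)\}\ge\mathcal I(f_X).$$

By Eq. 9, $R_n(\check X)$ is at most the expression in Eq. 10. For bounded $X$ we have $EM\le C\gamma^{-p}+np\sigma^2$, and Eq. 7 gives the same bound for $R_n(\hat X)$ when $n\gamma^{p+2}\to\infty$.

No predictor has risk below the Bayes risk $p\sigma^2-E|E(\delta\mid Y)|^2$. It remains to show that

$$\limsup\sigma^{-4}E|E(\delta\mid Y)|^2\le\mathcal I(f_X). \tag{A.14}$$

Put $h=\sqrt{f_X}$, $\bar h=Eh_{\sigma\varepsilon}$ and $D=(h_{\sigma\varepsilon}-\bar h)/\sigma$. Then

$$f_Y=\bar h^2+\sigma^2ED^2,\qquad E(\varepsilon h_{\sigma\varepsilon}^2)=2\sigma\bar hE(\varepsilon D)+\sigma^2E(\varepsilon D^2).$$

Let $\theta=\sigma(ED^2/f_Y)^{1/2}\le1$, with $\theta=0$ where $f_Y=0$. The Cauchy–Schwarz inequality gives

$$\sigma^{-2}|E(\delta\mid Y=y)|\sqrt{f_Y(y)}\le2|E(\varepsilon D)|+\theta\,\{E(|\varepsilon|^2D^2)\}^{1/2}. \tag{A.15}$$

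Since $h\in H^1(\mathbb R^p)$ and $E|\varepsilon|^4<\infty$, dominated convergence shows that $(1+|\varepsilon|)(D+\varepsilon\cdot\nabla h)\to0$ in $L^2(dy\times P)$. The first term on the right of (A.15) therefore converges in $L^2(dy)$ to $2|\nabla h|$, whose squared norm is $\mathcal I(f_X)$.

The factor multiplying $\theta$ converges in $L^2(dy)$ to a function bounded by $C|\nabla h|$, and this function vanishes almost everywhere on $\{h=0\}$. Every subsequence has a further subsequence along which $\theta\to0$ almost everywhere on $\{h>0\}$. The second term of (A.15) thus tends to zero in $L^2$, which proves (A.14). ∎
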